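\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{Payoff Control with Unknown Traitors in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An alliance in a repeated game can impose linear relations on payoffs that none of its members could impose alone.
Existing constructions, however, need to know who will comply.
We study payoff control when a fixed but unknown set of members secretly works against the alliance, in finite games with simultaneous, publicly observed actions and time-dependent continuation probability.
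We prove that one strategy profile can serve, in every game, all sub-alliances able to enforce a given rule, if and only if the expected number of rounds is infinite.
For finite expected length, we determine the worst-case cost of not knowing who the $f$ traitors are, with the sharp constant as $f\to\infty$, uniformly over continuation probabilities.
For a normalized rule and $T\gg f\ln f$ rounds, the cumulative error is $(1+o(1))\sqrt{2Tf\ln f}$.
The bound does not depend on the numbers of players, actions or relations.
Finally, we give a one-round inequality that is necessary for exact fault-tolerant control in games of finite expected length.
Its strict form is sufficient when all continuation probabilities are close to one.
\end{abstract}

\section{INTRODUCTION}

Repeated games describe how individuals with conflicting interests respond to each other over time.
They underlie the theory of direct reciprocity, in which rewards and punishments in later rounds sustain cooperation \cite{Axelrod}.
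Press and Dyson found that repetition also gives a player a form of control: with a zero-determinant strategy, she imposes a linear relation on payoffs whatever her opponent does \cite{Press}.
Such strategies have since been studied for general action sets \cite{McAvoy}, several simultaneous relations \cite{UedaTanaka} and stochastic games \cite{Ueda}.
For one controller and one relation, Dimou and McAvoy characterized what arbitrary memory can enforce under discounting \cite{Dimou}.

In a large group a single player is often too weak, and control passes to alliances \cite{Hilbe}.
Tan, Su, Wu and Wang gave a general framework for this situation \cite{Tan}.
They allow any finite game and any time-dependent continuation probability.
They construct \emph{collaborative ruling strategies} both for infinite expected length and for constant continuation probability.
They also point out that the resulting rule depends on the compliance of every member.

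This dependence is a serious weakness, since a large alliance can hardly count on all its members.
A known traitor can be treated as an outsider.
An unknown one is harder to deal with, because she can bias her mixed action, or correlate it with others, without ever taking a forbidden action.
Trying the possible sets of $f$ traitors one by one may take $\binom{q}{f}$ trials in an alliance of size $q$.
Expelling suspects for good is also unsafe, as one false accusation may leave the remaining loyal members too weak to rule.

In this paper, we ask whether the loyal members can enforce, without knowing who they are, what they could enforce if they knew.
We assume that the traitor set is fixed and that actions are simultaneous and public. There are three main results.
\begin{itemize}
\item The answer is yes in every game exactly when the expected number of rounds is infinite (Theorem~\ref{thm:exist}). Thus traitors separate the two classes of games treated in \cite{Tan}.
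\item For every continuation probability with finite expected length, we find the optimal error in the worst game. We obtain it up to absolute constants for all $f$, and up to a factor $1+o(1)$ as $f\to\infty$ (Theorem~\ref{thm:price}). It is governed by $f\ln f$, however many players, actions and relations there are.
\item For a given game, the sign of a one-round quantity decides whether the error can be exactly zero when the expected length is finite and the continuation probabilities are close to one (Theorem~\ref{thm:exact}). The case where this quantity vanishes is not decided.
\end{itemize}

To our knowledge, earlier work on payoff control takes the complying set as known.
Our fault model is the Byzantine one of distributed computing \cite{Lamport}, where statistical fraud detection has been developed for particular coin-flipping protocols against an asynchronous adversary \cite{Huang}.
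In game theory, statistical review goes back to Radner \cite{Radner}, and general methods are known for identifying a single deviator \cite{Alon,BlackwellGames}.
Our strategy combines Blackwell's steering rule \cite{Blackwell}, the hyperbolic cosine potential for vector martingales \cite{Pinelis}, and test martingales \cite{Shafer}.
The logarithm in our lower bound has the same origin as the one found by Malloy and Nowak in sequential sparse recovery \cite{Malloy}.
The exact construction uses feedback on a cumulative sum, as in \cite{Ueda}, and linear conditions on continuation values, as in \cite{FLM}.

Section~\ref{sec:prelim} recalls the model.
Section~\ref{sec:audit} defines fault-tolerant ruling strategies and constructs a strategy profile with small error.
Section~\ref{sec:price} proves that this error is optimal and derives the existence theorem.
Section~\ref{sec:exact} treats exact control, and Section~\ref{sec:disc} concludes.

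\section{PRELIMINARIES}
\label{sec:prelim}

In this section we recall the generalized repeated games of \cite{Tan} and fix the meaning of enforcing a rule.

\subsection{Repeated games}

Each player $i$ in a finite set $N$ has a finite action set $A_i$ and a payoff function $u_i$ on $A=\prod_i A_i$.
In each round the players act simultaneously, and the action profile $\ba^t$ is then observed by all.
A \emph{strategy} maps each finite history to a mixed action.
Functions on $A$ are extended to mixed actions and distributions by taking expectations.

After round $t$ the game continues with probability $c(t)$. It reaches round $t$ with probability
\[
p(1)=1,\qquad p(t)=c(1)\cdots c(t-1).
\]
Hence $p$ is non-increasing, and the expected number of rounds is $\sum_t p(t)$.
The game is \emph{$\delta$-repeated} if $c\equiv\delta<1$.
We let strategies generate an infinite play and use $p(t)$ as a weight. The \emph{effective payoff} of player $i$ is
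\[
\bar u_i=\lim_{T\to\infty}\frac{\sum_{t\le T}p(t)\,\E u_i(\ba^t)}{\sum_{t\le T}p(t)} .
\]

\subsection{Payoff rules}

A \emph{rule} is a system of $d\ge1$ relations $\sum_i\alpha_{ji}\bar u_i+\gamma_j=0$.
We identify it with the function $\varphi:A\to\mathbb R^d$ whose coordinates are $\sum_i\alpha_{ji}u_i+\gamma_j$.
Unless stated otherwise, it is \emph{normalized} so that $0<\max_\ba|\varphi(\ba)|\le1$, where $|\cdot|$ is the Euclidean norm.

\begin{definition}[Enforcement]
Strategies $(\sigma_i)_{i\in S}$ of a coalition $S$ \emph{enforce} $\varphi$ if, for every behavior of the players outside $S$,
\begin{equation}
\lim_{T\to\infty}\frac{\sum_{t\le T}p(t)\,\E\varphi(\ba^t)}{\sum_{t\le T}p(t)}=0 .
\label{eq:enforce}
\end{equation}
\end{definition}

In the terms of \cite{Tan}, every coordinate of $\varphi$ is then a \emph{ruling vector}.
The relations hold whenever the effective payoffs exist, which is always the case for finite expected length.
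For infinite expected length we do not require each $\bar u_i$ to exist separately.

The members of $S$ randomize independently.
The other players may use any joint distribution after each history, independent of the current draws of $S$.
Our impossibility results do not use this freedom to correlate.

\section{FAULT-TOLERANT RULING STRATEGY}
\label{sec:audit}

In this section we introduce traitors, identify the coalitions that could possibly rule, and construct one profile that serves all of them.

Fix an \emph{alliance} $Q\subseteq N$, and call the players in $O=N\setminus Q$ \emph{outsiders}.
A set $F\subseteq Q$ of \emph{traitors} is fixed before play. They know the alliance's strategies and may collude with the outsiders.
The members of $Q\setminus F$ are \emph{loyal}.

\begin{definition}[Fault-tolerant ruling profile]
Let $\mathcal F$ be a family of subsets of $Q$.
A profile $\sigma=(\sigma_i)_{i\in Q}$ is an \emph{$\mathcal F$-tolerant ruling profile} for $\varphi$ if $(\sigma_i)_{i\in Q\setminus F}$ enforces $\varphi$ for every $F\in\mathcal F$.
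\end{definition}

\begin{definition}[Capable coalition]
A coalition $S\subseteq Q$ is \emph{capable} if for every $\lambda\in\mathbb R^d$ there are mixed actions $x=(x_i)_{i\in S}$ such that
\begin{equation}
\lambda\cdot\varphi(x,b)\le0\quad\text{for every action profile $b$ of }N\setminus S.
\label{eq:capable}
\end{equation}
\end{definition}

This is Blackwell's condition \cite{Blackwell}, restricted to independent mixed actions.
Its necessity is standard.

\begin{lemma}
\label{lem:capable}
A coalition that can enforce $\varphi$ under some continuation probability is capable.
\end{lemma}

\begin{proof}
Otherwise, by compactness, there are $\lambda$ and $\gamma>0$ with $\max_b\lambda\cdot\varphi(x,b)\ge\gamma$ for all $x$.
Let the other players choose a maximizing $b$ after each history.
Then $\lambda\cdot\E\varphi(\ba^t)\ge\gamma$ for all $t$, contrary to \eqref{eq:enforce}.
\end{proof}

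The following profile keeps a public score of suspicion for each member.
Nobody is expelled. Instead, each round is entrusted to the least suspicious capable coalition.

\begin{definition}[Audit profile]
Suppose some coalition is capable, and fix $\eta>0$ and $L\ge1$.
Put $z_t=\sum_{s\le t}p(s)\varphi(\ba^s)$, and give each member the initial \emph{score} $e_i=1$.
Round $t$ proceeds as follows, with all choices made by a fixed tie-breaking rule.
\begin{enumerate}
\item Choose a capable coalition $S=\{i_1,\dots,i_r\}$ that minimizes $\max_{i\in S}e_i$.
\item Its members play mixed actions $x$ satisfying \eqref{eq:capable} for $\lambda=z_{t-1}$. The other members play fixed actions.
\item Let $\Psi(\ba)=\cosh\big(\eta|z_{t-1}+p(t)\varphi(\ba)|\big)$.
For $0\le j\le r$, let $Z_j$ be the mean of $\Psi$ when the actions of $i_{j+1},\dots,i_r$ are drawn from $x$ and all other actions are held at their observed values in $\ba^t$.
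\item If $\eta p(t)\le L$, multiply $e_{i_j}$ by $Z_j/Z_{j-1}$ for $j=1,\dots,r$. Otherwise leave all scores unchanged.
\end{enumerate}
\end{definition}

Intuitively, $Z_j/Z_{j-1}$ is the part of the growth of the error that is due to the draw of member $i_j$.
Supersets of capable coalitions are capable.
Step 1 can therefore be done by sorting the members by score and taking the shortest capable initial segment.

\begin{theorem}[Error of the audit profile]
\label{thm:audit}
Let $f\ge1$ and $|F|\le f$, and suppose that $Q\setminus F$ is capable and follows the audit profile.
Then, for every $T$ and every behavior of the other players,
\begin{equation}
\eta\,\E|z_T|\le f\ln(6f)+2Lf+\ln2+\frac{L}{L-\ln2}\sum_{t\le T}\ln\cosh\big(\eta p(t)\big).
\label{eq:audit}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the scores account for the error.}
Fix a round and write $z=z_{t-1}$ and $p=p(t)$.
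For $|v|\le1$, put $s=z\cdot v/|z|$, with $s=0$ if $z=0$. Then
\[
|z+pv|^2\le\tfrac{1+s}2(|z|+p)^2+\tfrac{1-s}2(|z|-p)^2 .
\]
The function $y\mapsto\cosh(\eta\sqrt y)$ is increasing and convex, so
\[
\cosh(\eta|z+pv|)\le\cosh(\eta|z|)\cosh(\eta p)+s\sinh(\eta|z|)\sinh(\eta p).
\]
Take $v=\varphi(\ba)$ and average over the actions of $S$.
By \eqref{eq:capable} the mean of $s$ is at most zero, whence $Z_0\le\cosh(\eta|z|)\cosh(\eta p)$.
Also $Z_r=\cosh(\eta|z_t|)$.
So if $\eta p\le L$, the quantity $\ln\cosh(\eta|z_t|)-\sum_{i\in Q}\ln e_i$ grows by at most $\ln\cosh(\eta p)$ in this round.

If $\eta p>L$, it grows by at most $\eta p$, because $\ln\cosh$ is $1$-Lipschitz.
In that case $\ln\cosh(\eta p)\ge\eta p-\ln2\ge(1-\frac{\ln 2}{L})\eta p$.
Writing $e_i(t)$ for the score after round $t$, we obtain on every play
\begin{equation}
\eta|z_T|\le\ln2+\frac{L}{L-\ln2}\sum_{t\le T}\ln\cosh(\eta p(t))+\sum_{i\in Q}\ln e_i(T).
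\label{eq:account}
\end{equation}

\emph{Step 2: no score is much larger than the loyal ones.}
Let $M\ge1$ be the largest score that any loyal member has had up to round $T$.
The loyal coalition is a candidate in the first step of every round.
Hence a score can be updated only when it is at most $M$.
All values of $\Psi$ in a round are within a factor $e^{2\eta p(t)}$ of each other, so an update multiplies a score by at most $e^{2L}$. Therefore
\begin{equation}
\sum_{i\in F}\ln e_i(T)\le f(2L+\ln M).
\label{eq:traitors}
\end{equation}

\emph{Step 3: the loyal scores pay for their own maximum.}
Suppose $i_j$ is loyal. Given the history and all other actions of the round, her action has distribution $x_{i_j}$.
Under this conditioning $Z_{j-1}$ is fixed and is the mean of $Z_j$.
Thus every loyal score is a positive martingale with mean one.

The function $\chi(u)=u-1-\ln u$ is convex and non-negative.
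So $Y_t=\sum_{i\in Q\setminus F}\chi(e_i(t))$ is a non-negative submartingale, and
\begin{equation}
\kappa:=\E Y_T=-\sum_{i\in Q\setminus F}\E\ln e_i(T)\ge0 .
\label{eq:loyal}
\end{equation}
For $u\ge6$ we have $\chi(u)\ge u/2$, and Doob's maximal inequality gives $\Prob(M\ge u)\le2\kappa/u$. Consequently
\[
\E\ln M=\int_1^\infty\Prob(M\ge u)\frac{du}u\le\ln(6f)+\frac{\kappa}{3f}.
\]
By \eqref{eq:traitors} and \eqref{eq:loyal}, the last sum in \eqref{eq:account} has mean at most $2Lf+f\ln(6f)+\kappa/3-\kappa$.
This proves \eqref{eq:audit}.
\end{proof}

The cancellation in Step 3 is what removes the size of the alliance from the bound.

\section{THE PRICE OF TREASON}
\label{sec:price}

In this section we show that Theorem~\ref{thm:audit} is sharp for every continuation probability of finite expected length.
We then deduce the existence theorem.

\begin{definition}[Price of treason]
Let $\sum_tp(t)<\infty$ and $f\ge1$.
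Consider all games, alliances and normalized rules such that, for every $F\subseteq Q$ with $|F|\le f$, the coalition $Q\setminus F$ has strategies that enforce the rule.
The \emph{price of $f$ traitors}, $\mathcal E_f(p)$, is the supremum over these instances of
\[
\inf_{\sigma}\ \sup_{|F|\le f}\ \sup_{\text{behavior of }F\cup O}\ \Big|\sum_tp(t)\,\E\varphi(\ba^t)\Big| .
\]
\end{definition}

If $F$ were known, the error would be zero. So $\mathcal E_f(p)$ measures only the cost of ignorance.
Dividing it by $\sum_tp(t)$ gives the error in the relations between effective payoffs.
For $m>0$, define
\begin{equation}
\Lambda_p(m)=\inf_{\eta>0}\frac1\eta\Big(m+\sum_t\ln\cosh(\eta p(t))\Big).
\label{eq:Lambda}
\end{equation}
This is the Chernoff threshold for a deviation of probability $e^{-m}$ in the sum $\sum_t\pm p(t)$ with independent fair signs.
It is positive, since $p(1)=1$.

\begin{theorem}[Sharp price of treason]
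\label{thm:price}
There are absolute constants $c_0,C_0>0$ such that, for every $f\ge1$ and every continuation probability of finite expected length,
\[
\max\Big\{c_0,\ 1-\frac{C_0}{\sqrt{\ln(f+1)}}\Big\}
\le\frac{\mathcal E_f(p)}{\Lambda_p\big(f\ln(f+1)\big)}
\le1+\frac{C_0}{\sqrt{\ln(f+1)}} .
\]
The lower bound holds in a game that depends only on $f$, for the rule that pins the payoff of a single outsider to zero.
\end{theorem}

We first describe that game.

\begin{example}[Committee game]
\label{ex:committee}
Let $1\le h\le f$. The alliance consists of $8f$ \emph{voters} and $f+h$ \emph{delegates}, and there is one outsider.
A \emph{committee} is a set of $h$ delegates.
Each voter names a committee, and a committee is \emph{elected} if it gets at least $7f$ votes.
Each delegate $i$ chooses $a_i\in\{\pm1\}$.
The outsider chooses a sign $b_i$ for each delegate and a member $k(C)$ of each committee $C$.
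Her payoff is
\[
\varphi=\begin{cases}b_{k(C)}\,a_{k(C)}&\text{if $C$ is elected},\\ 1&\text{if no committee is elected}.\end{cases}
\]
Suppose there are at most $f$ traitors and they are known.
The loyal voters then elect a committee of loyal delegates, who toss fair coins.
This gives $\E\varphi=0$ in every round, so the rule is enforced without memory under every continuation probability.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For the upper bound, every $Q\setminus F$ with $|F|\le f$ is capable by Lemma~\ref{lem:capable}.
Apply Theorem~\ref{thm:audit} with $L=1+\sqrt{\ln f}$, let $T\to\infty$, and take the infimum over $\eta$.

For the lower bound, fix any profile $\sigma$ in the committee game.
All constants implicit in $O(\cdot)$ below are absolute.

\emph{Step 1: the bias.}
Let
\[
I(\beta)=\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta)
\]
be the relative entropy of a sign with mean $\beta$ with respect to a fair sign.
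It increases on $[0,1)$ and satisfies $\beta^2/2\le I(\beta)\le\beta^2$.
We claim that for all $B,\varepsilon>0$ there is $\eta>0$ with
\begin{equation}
\sum_tI\big(\tanh\eta p(t)\big)\le B,\qquad\sum_tp(t)\tanh\eta p(t)\ge(1-\varepsilon)\Lambda_p(B).
\label{eq:bias}
\end{equation}
The first sum is continuous in $\eta$ and vanishes at zero.
If it equals $B$ for some $\eta$, use that $\eta$ and the identity $I(\tanh y)=y\tanh y-\ln\cosh y$.
Otherwise take $\eta$ large and use $\Lambda_p(B)\le\sum_tp(t)$.
We also note from \eqref{eq:Lambda} that
\begin{equation}
\Lambda_p(B)\ge\frac Bm\Lambda_p(m)\qquad(0<B\le m).
\label{eq:scale}
\end{equation}
Put $\beta_t=\theta\tanh\eta p(t)$, where $B$, $\varepsilon$ and $\theta\in(0,1]$ are chosen below.

\emph{Step 2: the attack.}
All voters are loyal.
Given the history before round $t$, let $C_t$ be a committee with the largest expected number of votes under $\sigma$.
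Any other committee expects at most $4f$ votes, and there are at most $4^f$ committees.
By Hoeffding's inequality, one of the others is elected with probability at most $4^fe^{-9f/4}\le2^{-f}$.

The outsider chooses each $b_i$ so that $y_i=b_ia_i$ has mean $\mu_i\ge0$ under $\sigma_i$.
From the public history, by a rule given below, she selects a \emph{target} $k_t\in C_t$ or no target.
If there is a target, she sets $k(C_t)=k_t$. Her other choices are fixed.

For any set $H$ of delegates, let $\Prob_H$ be the law of the following play.
The delegates in $H$ follow $\sigma$.
A delegate $i\notin H$ also follows $\sigma$, except when she is the target and $\mu_i<\beta_t$. In that case she gives $y_i$ the mean $\beta_t$.
For $|H|=h$, this is an attack by $f$ traitors.

Let $\ell_t=\max\{\beta_t-\mu_{k_t},0\}$ if there is a target and it belongs to $H$, and let $\ell_t=0$ otherwise.
Given the history, the votes are independent of the signs, every $y_i$ has non-negative mean, and a failed election pays $1$. Hence
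\begin{equation}
\E_H\varphi(\ba^t)\ge(1-2^{-f})\big(\beta_t\,\Prob_H(\text{round $t$ has a target})-\E_H\ell_t\big).
\label{eq:gain}
\end{equation}

Define public weights $w_i$, initially $1$.
Whenever $i$ is the target and $\mu_i<\beta_t$, multiply $w_i$ by $(1+\mu_iy_i)/(1+\beta_ty_i)$.
On histories of length $t$,
\begin{equation}
\frac{d\Prob_{H\cup\{i\}}}{d\Prob_H}=w_i(t)\qquad(i\notin H).
\label{eq:density}
\end{equation}
In particular, $\E_Hw_i(t)=1$ for $i\notin H$.
Put $X_H(t)=-\sum_{i\notin H}\ln w_i(t)$.
Under $\Prob_H$, its increment in round $t$ is either zero or the log-likelihood ratio of a sign with mean $\beta_t$ against one with mean $\mu\in[0,\beta_t)$.
The conditional mean of the increment therefore lies in $[0,I(\beta_t)]$.
Its conditional variance is at most $(1-\beta_t^2)\operatorname{artanh}^2\beta_t\le\beta_t^2$.
Since $\sum_t\beta_t^2\le2B$, Chebyshev's inequality for the martingale part gives
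\begin{equation}
\E_HX_H(t)\le\sum_{s\le t}I(\beta_s),\qquad\Prob_H\big(X_H(t)>B+f\big)\le\frac{2B}{f^2}.
\label{eq:info}
\end{equation}
Below, $\bar\Prob$ and $\bar\E$ denote averages of $\Prob_H$ and $\E_H$ over all $H$ of size $h$.
It suffices to bound $\sum_tp(t)\bar\E\varphi(\ba^t)$ from below, because some $H$ does at least as well as the average.

\emph{Step 3: a bound for every $f$.}
Take $h=1$, $\theta=1$, $B=1/8$ and $\varepsilon=1/2$. Let the target always be the only member of $C_t$.
The relative entropy of $\Prob_\emptyset$ with respect to $\Prob_{\{i\}}$ is at most $B$.
By Pinsker's inequality, $\Prob_{\{i\}}(k_t=i)\le\Prob_\emptyset(k_t=i)+1/4$.
Averaging over the $f+1$ delegates gives $\bar\Prob(k_t\in H)\le3/4$, so $\bar\E\ell_t\le3\beta_t/4$.
By \eqref{eq:gain} and \eqref{eq:bias},
\begin{equation}
\sum_tp(t)\bar\E\varphi(\ba^t)\ge\tfrac1{16}\Lambda_p(1/8)>0 .
\label{eq:small}
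\end{equation}
With \eqref{eq:scale}, this proves the theorem for $f$ below any absolute constant.

For the remaining steps let $f$ be large, and take
\[
h=\Big\lceil\frac f{\ln^2f}\Big\rceil,\qquad B=f\ln\frac f{\ln^3f},\qquad\theta=1-\frac1f,\qquad\varepsilon=\frac1f .
\]
Call a delegate \emph{cleared} once her weight is at least $f^2$.
While fewer than $h$ delegates are cleared, the target is the first uncleared member of $C_t$. Afterwards there is no target.
The weight of a cleared delegate never changes again, and at most $h$ delegates are ever cleared.
One update multiplies a weight by at most $1/(1-\beta_t)\le f$, so $w_i\le f^3$ at all times.

\emph{Step 4: a target is almost always available.}
Fix $t$, and let $D_H$ be the event that the set of cleared delegates after round $t$ equals $H$.
These events are disjoint. By \eqref{eq:density},
\[
\sum_{|H|=h}\ \sum_{i\notin H}\E_H\big[\mathbf 1_{D_H}w_i(t)\big]
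=\sum_{|H'|=h+1}\ \sum_{i\in H'}\Prob_{H'}(D_{H'\setminus\{i\}})
\le\binom{f+h}{h+1}=\frac f{h+1}\binom{f+h}h .
\]
The inequality of arithmetic and geometric means gives $\sum_{i\notin H}w_i(t)\ge fe^{-X_H(t)/f}$.
Thus $\bar\E[\mathbf 1_{D_H}e^{-X_H(t)/f}]\le1/(h+1)$, and \eqref{eq:info} yields
\[
\bar\Prob(D_H)\le\frac{e^{1+B/f}}{h+1}+\frac{2B}{f^2}=O\Big(\frac1{\ln f}\Big).
\]
By Markov's inequality, each traitor is cleared with probability at most $f^{-2}$.
If round $t+1$ has no target, then either $D_H$ occurs or some traitor is cleared. Round $1$ always has a target. Hence, for all $t$,
\begin{equation}
\bar\Prob(\text{round $t$ has a target})\ge1-O(1/\ln f).
\label{eq:target}
\end{equation}

\emph{Step 5: little is lost on loyal targets.}
We use the inequality
\begin{equation}
w\ln w-w+1\le(1+\max\{\ln w,0\})(w-1-\ln w)\qquad(w>0).
\label{eq:reverse}
\end{equation}
For $w\le1$, both sides vanish to first order at $1$, and their second derivatives are $1/w\le1/w^2$.
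For $w=e^y\ge1$, the left side is $\sum_{k\ge2}(k-1)y^k/k!$ and the right side is $y^2/2+\sum_{k\ge3}(k+1)y^k/k!$.

Apply Pinsker's inequality in each round, and then \eqref{eq:density}, \eqref{eq:reverse} and $\E_{H\setminus\{i\}}w_i(t)=1$. This gives
\begin{align*}
\frac12\sum_{s\le t}\E_H\ell_s^2&\le\sum_{i\in H}\E_H\ln w_i(t)=\sum_{i\in H}\E_{H\setminus\{i\}}\big[w_i(t)\ln w_i(t)\big]\\
&\le(1+3\ln f)\sum_{i\in H}\E_{H\setminus\{i\}}\big[-\ln w_i(t)\big].
\end{align*}
Summed over all $H$ of size $h$, the last sum becomes $\sum_{|H'|=h-1}\E_{H'}X_{H'}(t)$.
Since $\binom{f+h}{h-1}/\binom{f+h}h=h/(f+1)$, it follows from \eqref{eq:info} that
\[
\sum_{s\le t}\bar\E\ell_s^2\le\rho\sum_{s\le t}\beta_s^2,\qquad\rho=\frac{2h(1+3\ln f)}{f+1}=O\Big(\frac1{\ln f}\Big).
\]
By the Cauchy--Schwarz inequality, $\sum_{s\le t}\beta_s\bar\E\ell_s\le\sqrt\rho\sum_{s\le t}\beta_s^2$ for every $t$.
On the rounds with $p(t)>0$, the ratio $p(t)/\beta_t$ is non-increasing, because $y/\tanh y$ increases with $y$.
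Summation by parts therefore gives
\begin{equation}
\sum_tp(t)\bar\E\ell_t\le\sqrt\rho\sum_tp(t)\beta_t .
\label{eq:loss}
\end{equation}

Combining \eqref{eq:gain}, \eqref{eq:target}, \eqref{eq:loss} and \eqref{eq:bias}, we obtain
\[
\sum_tp(t)\bar\E\varphi(\ba^t)\ge\big(1-O(1/\sqrt{\ln f})\big)\Lambda_p(B).
\]
Finally, $B/(f\ln(f+1))=1-O(\ln\ln f/\ln f)$, so \eqref{eq:scale} completes the proof.
\end{proof}

\begin{corollary}[Long games]
If $f\to\infty$ and $f\ln f=o\big(\sum_tp(t)^2\big)$, then
\[
\mathcal E_f(p)\sim\Big(2f\ln f\sum_tp(t)^2\Big)^{1/2}.
\]
In this regime, the worst-case error in effective payoffs is asymptotic to $\sqrt{2f\ln f/T}$ in a game of exactly $T$ rounds, and to $\sqrt{(1-\delta)f\ln f}$ in a $\delta$-repeated game.
\end{corollary}

\begin{proof}
Put $m=f\ln(f+1)$ and $V=\sum_tp(t)^2$.
From $\ln\cosh y\le y^2/2$ we get $\Lambda_p(m)\le\sqrt{2mV}$.
For fixed $\varepsilon\in(0,1)$, the numbers $\beta_t=(1-\varepsilon)p(t)\sqrt{2m/V}$ tend to zero uniformly.
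As $I(\beta)\sim\beta^2/2$, eventually $\sum_tI(\beta_t)\le m$.
The inequality $\ln\cosh y\ge\beta y-I(\beta)$ then gives $\Lambda_p(m)\ge\sum_tp(t)\beta_t=(1-\varepsilon)\sqrt{2mV}$.
\end{proof}

We can now say for which continuation probabilities ignorance of the traitors costs nothing.

\begin{theorem}[Existence theorem of fault-tolerant ruling profiles]
\label{thm:exist}
For a continuation probability $c$, the following are equivalent.
\begin{itemize}
\item[(i)] The expected number of rounds is infinite.
\item[(ii)] For every game, alliance $Q$ and rule $\varphi$, there is one profile $\sigma$ such that every $S\subseteq Q$ that can enforce $\varphi$ does so by playing $(\sigma_i)_{i\in S}$.
\end{itemize}
Under (i), a coalition can enforce $\varphi$ if and only if it is capable, and $\sigma$ can be chosen independently of $c$.
\end{theorem}

\begin{proof}
If the expected length is finite, Example~\ref{ex:committee} with $f=h=1$ violates (ii), by \eqref{eq:small}.

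Now assume (i). By Lemma~\ref{lem:capable}, it suffices to find one profile that serves all capable coalitions.
Divide time into blocks of lengths $2^k$, $k=0,1,\dots$.
In block $k$, restart the audit profile with all weights equal to $1$, with $L=1$ and with $\eta=2^{-k/2}$.
Suppose a capable coalition complies.
By Theorem~\ref{thm:audit} with $f=|Q|$, the expected sum of $\varphi$ over any initial part of block $k$ has norm at most a constant times $2^{k/2}$.
Hence $\Phi_t=\sum_{s\le t}\E\varphi(\ba^s)$ satisfies $|\Phi_t|\le C\sqrt t$, where $C$ depends only on $|Q|$.

Put $q_t=p(t)-p(t+1)$ for $t<T$ and $q_T=p(T)$.
These numbers are non-negative, sum to one, and satisfy $\sum_{t\le T}q_tt=\sum_{t\le T}p(t)$. By Jensen's inequality,
\[
\Big|\sum_{t\le T}p(t)\E\varphi(\ba^t)\Big|=\Big|\sum_{t\le T}q_t\Phi_t\Big|\le C\Big(\sum_{t\le T}p(t)\Big)^{1/2}.
\]
Since $\sum_tp(t)=\infty$, this gives \eqref{eq:enforce}.
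\end{proof}

\section{EXACT RULING STRATEGY IN GAMES OF FINITE LENGTH}
\label{sec:exact}

Theorem~\ref{thm:exist} leaves room for exact fault-tolerant control in particular games of finite expected length.
In this section we give a criterion for it and work out two examples.
Let $\mathcal F$ be a non-empty family of possible traitor sets, closed under taking subsets.

Fix $K\in\mathcal F$, to be thought of as the traitors already exposed, and mixed actions $x=(x_i)_{i\in Q\setminus K}$.
An action profile $\ba$ is \emph{silent} if $x_i(a_i)>0$ for all $i\in Q\setminus K$, so that it exposes nobody new.

\begin{definition}[Silent and virtual deviations]
A \emph{silent deviation} is a distribution on silent profiles of the following form.
For some $F\in\mathcal F$ containing $K$, the players in $F\cup O$ take fixed actions and the members of $Q\setminus F$ play $x$.
A \emph{virtual deviation} is a probability distribution in the linear span of the silent deviations.
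Let $\mathcal V_K(x)$ be the set of virtual deviations, and put
\[
g=\max_{K\in\mathcal F}\ \max_{|\lambda|=1}\ \inf_x\ \max_{\nu\in\mathcal V_K(x)}\lambda\cdot\varphi(\nu).
\]
\end{definition}

The maximum over $\lambda$ exists because the function being maximized is Lipschitz.
The span allows negative coefficients, so the traitors may be unable to produce a given virtual deviation.
An exact rule must withstand it nonetheless.

\begin{theorem}[Criterion for exact fault tolerance]
\label{thm:exact}
\leavevmode
\begin{itemize}
\item[(a)] If $g>0$, no $\mathcal F$-tolerant ruling profile exists under any continuation probability of finite expected length.
\item[(b)] If $g<0$, there is $\delta_0<1$ such that an $\mathcal F$-tolerant ruling profile exists whenever $c(t)\ge\delta_0$ for all $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $K$ and $\lambda$ attain $g$, and suppose that $\sigma$ is $\mathcal F$-tolerant.
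Fix reference strategies for the outsiders.
For a history $\omega$ of length $t-1$, let $V(\omega)$ be the expectation of $\sum_{s\ge t}p(s)\lambda\cdot\varphi(\ba^s)$ when, from $\omega$ on, everybody follows $\sigma$ or the reference strategies.
Then $V(\emptyset)=0$ and $|V(\omega)|\le\sum_{s\ge t}p(s)$.

Suppose every round of $\omega$ is silent with respect to $K$ and the mixed actions prescribed by $\sigma$.
For each $F\in\mathcal F$ containing $K$, the players in $F\cup O$ can make $\omega$ occur with positive probability by taking the actions recorded in it.
Whatever they do from $\omega$ on, the total expectation remains zero.
Compare following the strategies that define $V$ with taking fixed actions for one round and following those strategies afterwards. We find
\begin{equation}
V(\omega)=\sum_\ba\nu(\ba)\big[p(t)\lambda\cdot\varphi(\ba)+V(\omega,\ba)\big]
\label{eq:value}
\end{equation}
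for every silent deviation $\nu$ at $\omega$.
A virtual deviation is a linear combination of these whose coefficients sum to one, so it also satisfies \eqref{eq:value}.

At every such history, choose a virtual deviation with $\lambda\cdot\varphi(\nu)\ge g$.
It is a probability distribution on silent profiles, so we may iterate \eqref{eq:value} to obtain
\[
0=V(\emptyset)\ge g\sum_{t\le T}p(t)-\sum_{t>T}p(t).
\]
This is false for large $T$.

(b) Fix $K\in\mathcal F$ and a unit vector $\lambda$.
Choose $x$ such that $\lambda\cdot\varphi(\nu)<0$ for all $\nu\in\mathcal V_K(x)$.
Linear programming duality gives
\[
\max_{\nu\in\mathcal V_K(x)}\lambda\cdot\varphi(\nu)=\min_\zeta\ \max_{\ba\text{ silent}}\big(\lambda\cdot\varphi(\ba)-\zeta(\ba)\big),
\]
where $\zeta$ ranges over the functions on silent profiles that have mean zero under every silent deviation.
Extend a minimizer by zero to the other profiles, and put $G=\varphi-\zeta\lambda$.
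Then $\lambda'\cdot G<0$ on all silent profiles for every $\lambda'$ near $\lambda$.

By compactness of the unit sphere, there are finitely many such pairs $(x,G)$ and constants $D\ge\gamma>0$ with the following property.
For every $K\in\mathcal F$ and every unit vector $\lambda$, one of the pairs built for $K$ satisfies
\begin{equation}
\lambda\cdot G(\ba)\le-\gamma\ \text{ for silent }\ba,\qquad|G(\ba)|\le D\ \text{ for all }\ba .
\label{eq:margin}
\end{equation}

The alliance plays as follows.
Let $K$ be the set of members who have been exposed by taking an action of prescribed probability zero.
Let $\tilde z_{t-1}=\sum_{s<t}p(s)G_s(\ba^s)$.
In round $t$, the unexposed members play $x_t$, where $(x_t,G_t)$ is a pair for $K$ and the direction of $\tilde z_{t-1}$ (any direction if $\tilde z_{t-1}=0$).
If the traitor set is $F\in\mathcal F$, then $K\subseteq F$ at all times, so this is well defined.

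Condition on the history and on the current actions of $F\cup O$.
The law of $\ba^t$ is then either a silent deviation or supported on non-silent profiles.
In both cases $\zeta$ has mean zero. Hence
\begin{equation}
\sum_{t\le T}p(t)\E\varphi(\ba^t)=\E\tilde z_T .
\label{eq:unbiased}
\end{equation}

Put $R_j=D^2/\gamma+2D(j+1)$, and choose $\delta_0\in(0,1)$ with $(1/\delta_0-1)(R_{|Q|}+D)\le\gamma/2$.
We claim that $r_t=|\tilde z_{t-1}|/p(t)$ is at most $R_{|K|}$ at the start of every round. This holds for $t=1$.
For the induction step, let $r'=|\tilde z_t|/p(t)$. Then $r'\le r_t+D$, and so $r_{t+1}\le r'/\delta_0\le r'+\gamma/2$.
In particular $r_{t+1}\le r_t+2D$.
This proves the step if a new member is exposed or if $r_t<D^2/\gamma$.
In the remaining case, \eqref{eq:margin} gives
\[
r'^2\le r_t^2-2\gamma r_t+D^2\le(r_t-\gamma/2)^2,
\]
so $r_{t+1}\le r_t$.

Thus $|\tilde z_T|\le R_{|Q|}\,p(T+1)$.
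This tends to zero for finite expected length and is bounded for infinite expected length.
In both cases \eqref{eq:unbiased} implies \eqref{eq:enforce}.
\end{proof}

The sign of $g$ does not depend on the scale of $\varphi$, so we do not normalize the rules in the examples.

\begin{example}[Public goods with traitors]
Each of $n$ players may contribute one unit to a pot, which is multiplied by $r\in(1,n)$ and shared equally.
An alliance of $n-1$ players, any $f$ of whom may be traitors, wants to pin the payoff of the last player to $u$.
If all unexposed members contribute, that payoff is at least $r(n-f)/n-1$. If none does, it is at most $rf/n$.
For these pure actions, every virtual deviation is a mixture of choices of $K\cup O$. Hence $g<0$ whenever
\[
\frac{rf}n<u<\frac{r(n-f)}n-1 .
\]
Each such $u$ can be enforced exactly when the continuation probabilities are close enough to one.
The interval is non-empty if and only if $f/n<(1-1/r)/2$.
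If either inequality on $u$ is strictly reversed, the $n-1-f$ loyal members are not capable, so knowing the traitors would not help.
\end{example}

\begin{example}[Virtual deviations matter]
An alliance consists of a leader, who is known to be loyal, and three members, any two of whom may be traitors.
They choose signs $a_0$ and $a_1,a_2,a_3$, respectively. An outsider chooses signs $b_1,b_2,b_3$. Let
\[
\varphi=a_0v-\tfrac12,\qquad v=2-\sum_{1\le i<j\le3}a_ia_jb_ib_j .
\]
Thus $v=-1$ if the three products $a_ib_i$ agree, and $v=3$ otherwise.
If even one of the three members tosses a fair coin, then $\E v\ge1$.
The leader can then make $\E\varphi$ strictly positive or strictly negative, without knowing the traitors.

Nevertheless $g>0$. Take $K=\emptyset$ and any $x$.
We claim that for some $s\in\{\pm1\}^3$ and every $b$, there is a virtual deviation in which the outsider plays $b$ and $(a_1,a_2,a_3)\in\{s,-s\}$.
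If one of the three members plays a pure action, the other two simply fix their signs.
Otherwise, let $\mu_i\in(-1,1)$ be the prescribed means.
The densities of the silent deviations span the polynomials of degree at most two in $a_1,a_2,a_3$.
So a distribution of these signs is virtual exactly when $\prod_i(a_i-\mu_i)$ has mean zero under it.
This product has opposite signs at $s$ and $-s$, which proves the claim.

By the choice of $b$, we can now have $v\equiv-1$ or $v\equiv3$, while $a_0$ keeps its prescribed distribution.
One of the two choices gives $\E\varphi\le-1/2$.
Therefore the rule can be enforced despite the traitors if and only if the expected number of rounds is infinite.
\end{example}

\section{DISCUSSION AND CONCLUSIONS}
\label{sec:disc}

Collaborative ruling strategies were designed for alliances whose members all comply.
We have removed the need to know who complies.
First, when the expected length is infinite, one profile gives every sub-alliance its full power to enforce a given rule.
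Second, when it is finite, the worst-case cost of $f$ unknown traitors is $\Lambda_p(f\ln(f+1))$, up to a factor that tends to one as $f$ grows.
Third, an exact rule of finite expected length must withstand every distribution in the linear span of the undetectable deviations.
Withstanding them with a strict margin is enough when the continuation probabilities are close to one.

The error of the audit profile does not grow with the size of the game.
Besides the round number, the profile stores only one score per member and one total per relation.
We make no claim about its running time, since it must solve the one-round problem \eqref{eq:capable}.

Three questions remain.
Theorem~\ref{thm:exact} does not decide the case $g=0$.
Theorem~\ref{thm:price} concerns the worst game, and the optimal error in a given game may be smaller.
Finally, our scores rely on public actions and on a fixed set of traitors.
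It would be useful to know how much control survives on networks, where members observe only their neighbors, or when loyalties change during play.

\end{document}
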